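# The Price of Scarcity in Vertex Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** In algorithmic differentiation, vertex eliminations in a directed acyclic graph serve two purposes: accumulating the Jacobian with few multiplications (Optimal Vertex Elimination), and representing it with few edges (Minimum Edge Count). Heuristics for the first problem are routinely reused for the second. We ask how expensive it can be to reach a small representation by vertex eliminations, compared with an optimal elimination of the whole graph.

We answer this question up to polylogarithmic factors. For every graph with $m$ edges and every $\beta\ge2$, some (not necessarily total) elimination sequence comes within a factor $\beta$ of the minimum edge count at $O(1+m/\beta^2)$ times the optimal cost of a total sequence. This is tight for $\beta$ up to about $\sqrt m$, even in graphs of maximum in-degree two. In particular, the best ratio that such a sequence can guarantee for both objectives at once is $\widetilde\Theta(m^{1/3})$. Moreover, every graph along every optimal total sequence can have $\widetilde\Omega(\sqrt m)$ times more edges than necessary.

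Our construction also separates vertex elimination from edge elimination by a polynomial factor. If $k$ rows and columns cover the structural nonzeros of the Jacobian, then edge elimination needs at most $km$ multiplications, whereas vertex elimination may need $\Omega(k^2m/\log^2k)$.

## 1 Introduction.

Since the work of Bauer [2], algorithmic differentiation (AD) has been described in terms of a weighted directed acyclic graph (DAG) $D=(V=S\uplus I\uplus T,E)$. The sources $S$ are the inputs of a program, the sinks $T$ are its outputs, and the internal vertices $I$ are the values computed along the way. Each edge carries a local partial derivative. An entry of the Jacobian is obtained by multiplying these weights along each path from a given source to a given sink and adding the results.

To *eliminate* $v\in I$ is to join each in-neighbor of $v$ to each out-neighbor and then delete $v$. Preserving the path sums takes one multiplication for each such pair, so the *cost* of the elimination is the product of the current in- and out-degrees of $v$. For a sequence $\sigma$ of eliminations, we write $\mathrm{cost}(\sigma)$ for the sum of these costs and $D_\sigma$ for the resulting DAG. A *total* sequence eliminates all of $I$ and leaves one edge for each structural nonzero of the Jacobian. Griewank and Reese [7] asked for the cheapest one.

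> **Optimal Vertex Elimination.** Given a DAG $D$, determine $\mathrm{OPT}(D)$, the least cost of a total elimination sequence.

The Jacobian may have far more nonzeros than some intermediate graph has edges. This is one form of *scarcity* [6, 8]. When it occurs, the intermediate graph is the cheaper object to store and to apply to vectors.

> **Minimum Edge Count.** Given a DAG $D$, determine $\mathrm{MEC}(D)$, the least value of $|E(D_\sigma)|$ over all elimination sequences $\sigma$, total or not.

Both problems are NP-hard [3] and APX-hard [5]. A standard approach to the second is to run a heuristic for the first and keep the smallest graph that appears. Crane et al. [5] found this remarkably effective: ten of the twelve heuristics of this kind that they tested were optimal on at least 44 of 54 graphs. Their data suggest that small representations tend to lie on the way to a cheaply computed Jacobian. We ask how much of this is true in general. For $\beta\ge1$, define the *price of scarcity*

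$$\rho_\beta(D):=\frac{\min\{\mathrm{cost}(\sigma):|E(D_\sigma)|\le\beta\cdot\mathrm{MEC}(D)\}}{\mathrm{OPT}(D)},$$

where $\sigma$ need not be total. If an optimal total sequence passes through a graph with at most $\beta\cdot\mathrm{MEC}(D)$ edges, then $\rho_\beta(D)\le1$.

We know of no earlier study of this quantity. Mosenkis and Naumann [14] study eliminations that preserve optimality for the two problems, and Naumann suggests in [1] that the problems should eventually be considered in combination. The closest result concerns sparse Cholesky factorization, where Luce and Ng [11] show that fill and operation count cannot always be minimized together.

In Section 2, we prove that $\rho_\beta(D)=O(1+m/\beta^2)$ for $\beta\ge2$, together with bounds in terms of $n$ and $\mathrm{MEC}(D)$. Here $n=|V|$ and $m=|E|$. The proof gives a polynomial-time procedure that merges any two given solutions, one for each problem. In Section 3, we give lower bounds that match up to polylogarithmic factors. They imply that the standard approach has essentially no worst-case advantage over taking the smaller of the input graph and the Jacobian, even when it is supplied with an optimal total sequence. In Section 4, we use the same construction to show that optimal vertex elimination can be polynomially more expensive than a combination of forward and reverse passes.

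Throughout, $I\neq\emptyset$ and $D$ has no isolated vertices, so every vertex lies on an $S$–$T$ path. The symbols $\widetilde\Theta$ and $\widetilde\Omega$ hide polylogarithmic factors. We use two known facts.

**Observation 1.1** ([3], [5, Observation 2.5]). *The graph $D_\sigma$ depends only on the set $X$ of vertices in $\sigma$, and we also denote it by $D_X$. For $u,v\notin X$, it contains the edge $(u,v)$ if and only if $D$ has a path from $u$ to $v$ whose interior vertices all lie in $X$.*

In particular, $D_X$ has no isolated vertices, and $\mathrm{MEC}(D)\ge\max\{|S|,|T|\}$. The *forward mode* eliminates $I$ in topological order. Each vertex then has only sources as in-neighbors and retains its original out-neighbors.

**Lemma 1.2** ([5, Lemmas 2.2 and 3.1]). *The cost of forward mode is at most $|S|$ times the number of edges with tail in $I$. If no edge joins a source to a sink, then $\mathrm{OPT}(D)\ge m/2$.*

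## 2 Skipping Vertices.

Suppose that we are given a cheap total sequence $\pi$ and a set $X\subseteq I$ for which $D_X$ has few edges. Let $K:=I\setminus X$. The obvious way to combine the two is to run $\pi$ and skip the vertices of $K$. This can be very expensive. By eliminating many vertices of $K$, the sequence $\pi$ may replace them with a few others that separate them from the sources or from the sinks, and its later steps may depend on that saving.

Our remedy is to keep those few vertices instead, whenever doing so lowers a suitable potential. The step resembles the pushing arguments used for graph separation problems [13]. Proofs for this section are in Appendix A.1.

Let $N^-_\pi(v)$ and $N^+_\pi(v)$ be the in- and out-neighborhoods of $v$ at the moment when $\pi$ eliminates it. For $A\subseteq K$, let $w(A)$ be the sum of the total degrees in $D_X$ of the vertices of $A$. For a set $Z\subseteq V$ and an integer $\lambda\ge1$, define

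$$U(Z):=\{u\in K: u\text{ lies on an }S\text{–}T\text{ path of }D\text{ that avoids }Z\},$$

$$\Phi(Z):=\lambda|Z|+w(U(Z)).$$

Let $\sigma(Z)$ be $\pi$ with the vertices of $Z\cup U(Z)$ left out. For $v$ in $\sigma(Z)$, consider the in-neighbors of $v$ at the moment when $\sigma(Z)$ eliminates it, and let $A^-(v)$ consist of those that precede $v$ in $\pi$. Define $A^+(v)$ in the same way from the out-neighbors. All vertices of these two sets are skipped, so they belong to $Z\cup U(Z)$.

**Algorithm 2.1** $\mathsf{Skip}(D,\pi,X,\lambda)$

1. Set $Z\gets\emptyset$.
2. While there are a vertex $v$ in $\sigma(Z)$ and a sign $\pm$ such that $Z':=(Z\setminus A^\pm(v))\cup N_\pi^\pm(v)$ satisfies $\Phi(Z')<\Phi(Z)$, set $Z\gets Z'$.
3. Return $\sigma(Z)$.

Although $\sigma(Z)$ may eliminate many vertices of $K$, all of the additional edges are incident to $Z$.

**Lemma 2.1.** *For every $Z\subseteq V$, each edge of $D_{\sigma(Z)}$ with no endpoint in $Z$ is an edge of $D_X$.*

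The stopping condition lets us charge the skipped neighbors of a vertex to its neighbors under $\pi$.

**Lemma 2.2.** *When $\mathsf{Skip}$ terminates, every $v$ in $\sigma(Z)$ satisfies, for both signs,*

$$\lambda\,|A^\pm(v)\cap Z|+w(A^\pm(v)\setminus Z)\le\lambda\,|N^\pm_\pi(v)|.$$

The two lemmas give the following guarantee.

**Theorem 2.3.** *Let $\pi$ be a total elimination sequence, let $X\subseteq I$, let $h=|E(D_X)|$, and let $\lambda\ge1$ be an integer. In polynomial time, $\mathsf{Skip}(D,\pi,X,\lambda)$ returns a subsequence $\sigma$ of $\pi$ with*

$$\mathrm{cost}(\sigma)\le9\lambda\cdot\mathrm{cost}(\pi)\qquad\text{and}\qquad|E(D_\sigma)|\le\Big(1+\frac{2\min\{n,4h\}}{\lambda}\Big)h.$$

Taking $\pi$ and $X$ to be optimal bounds the price of scarcity.

**Corollary 2.4.** *For every DAG $D$ and every $\beta\ge2$,*

$$\rho_\beta(D)=O\Big(1+\min\Big\{\frac{m}{\beta^2},\ \frac{\mathrm{MEC}(D)}{\beta},\ \frac n\beta\Big\}\Big).$$

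One may also insist on continuing from the small representation to the full Jacobian. For that variant we obtain a bound that we do not know to be tight.

**Corollary 2.5.** *If no edge of $D$ joins a source to a sink, then some total sequence of cost $O(m^{2/5})\cdot\mathrm{OPT}(D)$ passes through a graph with $O(m^{2/5})\cdot\mathrm{MEC}(D)$ edges.*

## 3 Lower Bounds.

We now show that Corollary 2.4 cannot be substantially improved. The core of the construction is a long, sparse mixing network with inputs and outputs attached at intervals. The number of inputs doubles from one attachment point to the next, while the number of outputs halves. Few input–output pairs are connected, so eliminating the network leaves few edges. However, on any path through the network, the vertex eliminated last typically has to handle a sizable share of these pairs. Complete proofs are in Appendix A.2.

A *butterfly on $\{0,1\}^d$ with $c$ steps*, where $c\le d$, has layers $0,\dots,c$, each a copy of $\{0,1\}^d$. There is an edge from $x$ in layer $j-1$ to $y$ in layer $j$ whenever $x$ and $y$ agree outside coordinate $j$. Thus it has $2c\cdot2^d$ edges. If $x$ in the first layer and $y$ in the last layer agree beyond coordinate $c$, then exactly one path joins them. Its vertex in layer $j$ agrees with $y$ on the first $j$ coordinates and with $x$ elsewhere.

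**Construction:** Fix integers $r\ge4$, $1\le b\le r$ and $d\ge r$. Put $R=2^r$, $B=2^b$ and $W=2^d$. The DAG $D(r,b,d)$ has the following parts.

- The *backbone* consists of *blocks* $0,\dots,r$, each a butterfly on $\{0,1\}^d$ with $r$ steps. For $i<r$, every vertex in the last layer of block $i$ has an edge to the vertex with the same label in the first layer of block $i+1$.
- For $0\le i\le r$, the set $Y_i$ of *inlets* is a copy of $\{0,1\}^i$. An inlet $y\in Y_i$ has an edge to each vertex in the first layer of block $i$ whose label begins with $y$.
- For $0\le i\le r$, the set $T_i$ of *outlets* is a copy of $\{0,1\}^{r-i}$. An outlet $t\in T_i$ is a sink. It is the root of a binary tree, directed toward $t$, whose leaves are the vertices in the last layer of block $i$ whose labels begin with $t$. If there is only one such vertex, the tree is a single edge.
- For $b<i\le r$, *bank* $i$ is a butterfly on $\{0,1\}^i$ with $b$ steps whose last layer is $Y_i$. Each vertex in its first layer receives an edge from the inlet in $Y_b$ with which its label begins. Each inlet in $Y_i$ also has edges to $2^{r-i}$ *private sinks* of its own.

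The sources are the inlets in $Y_0\cup\dots\cup Y_b$, so there are fewer than $2B$ of them. The banks make forward mode cheap, and the private sinks prevent a small representation from eliminating the banks.

We call $D(r,b,r+b)$ the *sparse instance*. When $2b\le r$, the *dense instance* is obtained from $D(r,b,r)$ by adding all missing edges from $Y_b$ to the vertices of blocks $b,\dots,r$.

**Claim 3.1.** *The DAG $D(r,b,d)$ has maximum in-degree two and between $2r^2W$ and $5r^2W$ edges. Both $D(r,b,d)$ and the dense instance satisfy $R\le\mathrm{MEC}\le7rR$ and $\mathrm{OPT}\le10r^2BW$.*

To bound the cost of an arbitrary sequence, we draw a random subgraph and show that any one multiplication is unlikely to serve it. This is a counting argument in the style of Jerrum and Snir [10]. Choose

$$\xi_0,\dots,\xi_{r+1}\in\{0,1\}^r,\qquad\eta\in\{0,1\}^{d-r},\qquad s\in Y_b$$

uniformly and independently. The *spine* is the path through the backbone that crosses each block $i$ from $(\xi_i,\eta)$ to $(\xi_{i+1},\eta)$. Let $y_i\in Y_i$ be the inlet that is a prefix of $\xi_i$, and let $t_i\in T_i$ be the outlet that is a prefix of $\xi_{i+1}$.

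For $i\le b$, the *feeder* $F_i$ is the single vertex $y_i$. For $i>b$, it is the unique path from $s$ to $y_i$, with $s$ omitted. The *drain* $Q_i$ is the tree path from the last spine vertex of block $i$ to $t_i$, with that spine vertex omitted. The sample is *good* for $\sigma$ if $\sigma$ eliminates the entire spine and leaves at least one vertex of every feeder.

**Lemma 3.2.** *In $D(r,b,d)$ and in the dense instance, every elimination sequence $\sigma$ satisfies*

$$\mathrm{cost}(\sigma)\ge\frac{WR}{4}\cdot\Pr[\text{the sample is good for }\sigma].$$

**Claim 3.3.** *In the sparse and dense instances, the sample fails to be good for $\sigma$ with probability at most $|E(D_\sigma)|/(BR)$.*

Together, these three statements show that in both instances

$$|E(D_\sigma)|\le\frac{BR}{2}\quad\Longrightarrow\quad\mathrm{cost}(\sigma)\ge\frac{WR}{8}\ge\frac{R}{80r^2B}\cdot\mathrm{OPT}(D).\tag{3.1}$$

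Our lower bounds follow by choosing $B$.

**Theorem 3.4.** *Let $\beta\ge1$ and let $r\ge4$ be an integer.*

*(a) If $2^r\ge28r\beta$, there is a DAG $D$ of maximum in-degree two with $m=\Theta(\beta r^32^r)$ edges such that*

$$\rho_\beta(D)=\Omega\Big(\frac{m}{\beta^2r^6}\Big)\qquad\text{and}\qquad\rho_\beta(D)=\Omega\Big(\frac{\mathrm{MEC}(D)}{\beta r^4}\Big).$$

*(b) If $2^r\ge(28r\beta)^2$, there is a DAG $D$ with $n=\Theta(r^22^r)$ vertices and $\mathrm{OPT}(D)=O(m)$ such that $\rho_\beta(D)=\Omega(n/(\beta r^5))$.*

In both cases $r\le\log_2\mathrm{MEC}(D)$. Hence part (a) matches the first two bounds of Corollary 2.4, up to polylogarithmic factors, for $\beta$ up to order $\sqrt m/\log^2m$. Part (b) matches the third for $\beta$ up to order $\sqrt n/\log^2n$. For constant $\beta$, forward mode computes the whole Jacobian of the graph in part (a) with $O(m\log m)$ multiplications, while reaching a $\beta$-approximate representation takes $\widetilde\Omega(m^2)$.

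We single out two further consequences. Call the larger of $\mathrm{cost}(\sigma)/\mathrm{OPT}(D)$ and $|E(D_\sigma)|/\mathrm{MEC}(D)$ the *joint ratio* of $\sigma$.

**Corollary 3.5.** *Let $\gamma$ be any one of $m^{1/3}$, $\mathrm{MEC}(D)^{1/2}$ and $n^{1/2}$. Every DAG has a (not necessarily total) elimination sequence with joint ratio $O(\gamma)$. There are arbitrarily large DAGs in which every sequence has joint ratio $\Omega(\gamma/\log^3\gamma)$. For the first two choices of $\gamma$, these DAGs may be taken to have maximum in-degree two.*

**Corollary 3.6.** *For every constant $c\ge1$, there are arbitrarily large DAGs of maximum in-degree two in which every graph along every total sequence of cost at most $c\cdot\mathrm{OPT}(D)$ has $\Omega(\sqrt m/\log^3m)\cdot\mathrm{MEC}(D)$ edges.*

Corollary 3.6 is also nearly tight. The smaller of the first and last graphs of any total sequence has at most $\sqrt{m|S||T|}\le\sqrt m\cdot\mathrm{MEC}(D)$ edges.

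## 4 Sparse Jacobians and Edge Elimination.

The construction has a second application. Let $k(D)$ be the least number of sources and sinks that together meet every $S$–$T$ path. Equivalently, it is the least number of columns and rows covering the structural nonzeros of the Jacobian. One forward pass for each such column and one reverse pass for each such row determine the whole matrix. This is the simplest case of bidirectional compression [4, 9]. Since vertex elimination generalizes both modes, one might expect an optimal elimination sequence to do about as well.

This expectation is correct for *edge elimination*; see [1, 15]. To *front-eliminate* an edge $(u,v)$ with $v\in I$, we join $u$ to every out-neighbor of $v$ and delete $(u,v)$, at a cost equal to the out-degree of $v$. If $v$ has no in-edge left, it is deleted. Back elimination is symmetric. A vertex elimination amounts to front-eliminating all in-edges of a vertex, at the same cost. Proofs for this section are in Appendix A.3.

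**Proposition 4.1.** *Let $k=k(D)$. Edge eliminations can remove all internal vertices of $D$ at cost at most $km$, and $\mathrm{OPT}(D)\le k(k+2)m$.*

For vertex elimination, the quadratic dependence on $k$ is necessary up to logarithmic factors.

**Theorem 4.2.** *Let $r\ge4$ be even, let $d\ge r$, and let $D=D(r,r,d)$. Then $k=k(D)$ satisfies $2^{r/2}\le k<3\cdot2^{r/2}$, and $\mathrm{OPT}(D)=\Omega(k^2m/\log^2k)$. For $d=r$, optimal vertex elimination costs $\Omega(\sqrt m/\log^3m)$ times as much as optimal edge elimination.*

Naumann showed that edge elimination can be strictly cheaper than vertex elimination; see [15]. The published separations that we know of are by constant factors.

## 5 Conclusion.

We have determined the worst-case price of scarcity under vertex elimination, up to polylogarithmic factors. The two objectives can always be reconciled to some extent by skipping vertices of a cheap sequence, but a polynomial loss is unavoidable even at in-degree two. The agreement observed in [5] must therefore reflect further structure in the graphs tested there, and it would be useful to identify that structure.

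Two other questions remain. First, if the sequence must go on to compute the full Jacobian, then Corollaries 2.5 and 3.5 place the best simultaneous guarantee between $\widetilde\Omega(m^{1/3})$ and $O(m^{2/5})$. We have not closed this gap. Second, scarcity is also exploited through edge eliminations [12]. Our lower bounds do not apply to them, and Theorem 4.2 suggests that the price could be quite different in that setting.

## References

[1] S. G. Aksoy et al., *Seven open problems in applied combinatorics*, arXiv:2303.11464, 2023.

[2] F. L. Bauer, *Computational graphs and rounding error*, SIAM J. Numer. Anal., 11 (1974).

[3] M. Bentert, A. Crane, P. G. Drange, Y. Mizutani, and B. D. Sullivan, *Structural Optimal Jacobian Accumulation and Minimum Edge Count are NP-complete under vertex elimination*, arXiv:2506.17521, 2025.

[4] T. F. Coleman and A. Verma, *The efficient computation of sparse Jacobian matrices using automatic differentiation*, SIAM J. Sci. Comput., 19 (1998).

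[5] A. Crane, P. G. Drange, E. Friedman, P. D. Hovland, J. Hückelheim, A. Lyons, Y. Mizutani, M. Ottavy, and B. D. Sullivan, *An evaluation of vertex elimination strategies for algorithmic differentiation*, arXiv:2605.24280, 2026.

[6] A. Griewank, *A mathematical view of automatic differentiation*, Acta Numerica, 12 (2003).

[7] A. Griewank and S. Reese, *On the calculation of Jacobian matrices by the Markowitz rule*, in Automatic Differentiation of Algorithms, SIAM, 1991.

[8] A. Griewank and O. Vogel, *Analysis and exploitation of Jacobian scarcity*, in Modeling, Simulation and Optimization of Complex Processes, Springer, 2005.

[9] A. K. M. S. Hossain and T. Steihaug, *Computing a sparse Jacobian matrix by rows and columns*, Optim. Methods Softw., 10 (1998).

[10] M. Jerrum and M. Snir, *Some exact complexity results for straight-line computations over semirings*, J. ACM, 29 (1982).

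[11] R. Luce and E. Ng, *On the minimum FLOPs problem in the sparse Cholesky factorization*, arXiv:1303.1754, 2013.

[12] A. Lyons, I. Safro, and J. Utke, *Randomized heuristics for exploiting Jacobian scarcity*, Optim. Methods Softw., 27 (2012).

[13] D. Marx, *Parameterized graph separation problems*, Theoret. Comput. Sci., 351 (2006).

[14] V. Mosenkis and U. Naumann, *On optimality preserving eliminations for the minimum edge count and optimal Jacobian accumulation problems in linearized DAGs*, Optim. Methods Softw., 27 (2012).

[15] U. Naumann, *Optimal accumulation of Jacobian matrices by elimination methods on the dual computational graph*, Math. Program., 99 (2004).

## A Deferred Proofs.

### A.1 Deferred Proofs from Section 2.

*Proof of Lemma 2.1.* Let $(u,v)$ be an edge of $D_{\sigma(Z)}$ with $u,v\notin Z$. Then $u\in S\cup U(Z)$ and $v\in T\cup U(Z)$. Hence $u,v\notin X$, and $D$ contains a path from $S$ to $u$ and a path from $v$ to $T$ that both avoid $Z$. Either may be a single vertex.

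By Observation 1.1, $D$ has a path $P$ from $u$ to $v$ whose interior is eliminated by $\sigma(Z)$, and therefore avoids $Z\cup U(Z)$. The three paths together form an $S$–$T$ path avoiding $Z$. An interior vertex of $P$ that belonged to $K$ would thus belong to $U(Z)$, which is impossible. So the interior of $P$ lies in $X$, and $(u,v)$ is an edge of $D_X$. ∎

*Proof of Lemma 2.2.* By symmetry, it suffices to consider $A=A^-(v)$ and $N=N^-_\pi(v)$. We first show that every path from a source to a vertex $u\in A$ meets $N$.

By Observation 1.1, such a path can be extended from $u$ to $v$ through vertices that $\sigma(Z)$ eliminates before $v$. These vertices precede $v$ in $\pi$, and so does $u$. On the extended path, let $y$ be the last vertex other than $v$ that $\pi$ does not eliminate before $v$. It exists because the path starts at a source, and it lies strictly before $u$. Observation 1.1 gives $y\in N$.

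It follows that $Z'=(Z\setminus A)\cup N$ meets every $S$–$T$ path that meets $Z\cup A$. Hence $U(Z')\subseteq U(Z)\setminus A$. Since $A\setminus Z\subseteq U(Z)$, we obtain

$$\Phi(Z')\le\Phi(Z)+\lambda|N|-\lambda|A\cap Z|-w(A\setminus Z).$$

At termination $\Phi(Z')\ge\Phi(Z)$, which proves the lemma. ∎

*Proof of Theorem 2.3.* The potential is a nonnegative integer, and $\Phi(\emptyset)=w(K)\le2h$. So there are at most $2h$ iterations. Each requires simulating one elimination sequence and performing $O(n)$ reachability computations. Let $Z$ be the final set and let $\sigma=\sigma(Z)$. Then $|Z|\le2h/\lambda$.

Every vertex of $D_\sigma$ belongs to $D_X$ or to $Z$. As $D_X$ has at most $2h$ vertices, $D_\sigma$ has at most $\min\{n,4h\}$. By Lemma 2.1,

$$|E(D_\sigma)|\le h+|Z|\cdot\min\{n,4h\},$$

which gives the bound on the number of edges.

For the cost, fix $v$ in $\sigma$, and write $a^\pm=|N^\pm_\pi(v)|\ge1$ and $p^\pm=|A^\pm(v)\setminus Z|$. When $\sigma$ eliminates $v$, every vertex eliminated earlier precedes $v$ in $\pi$. By Observation 1.1, each current in-neighbor outside $A^-(v)$ therefore lies in $N^-_\pi(v)$. Lemma 2.2 gives $|A^-(v)\cap Z|\le a^-$, so the in-degree of $v$ is at most $2a^-+p^-$. Likewise, its out-degree is at most $2a^++p^+$.

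Every vertex of $K$ has positive degree in $D_X$, so Lemma 2.2 gives $p^\pm\le\lambda a^\pm$. Moreover, eliminating $v$ joins every vertex of $A^-(v)\setminus Z$ to every vertex of $A^+(v)\setminus Z$. None of these vertices is eliminated by $\sigma$, so by Lemma 2.1 all $p^-p^+$ edges belong to $D_X$. Hence

$$p^-p^+\le w(A^-(v)\setminus Z)\le\lambda a^-.$$

The cost of $v$ in $\sigma$ is therefore at most

$$(2a^-+p^-)(2a^++p^+)\le4a^-a^++4\lambda a^-a^++\lambda a^-\le9\lambda a^-a^+.$$

Its cost in $\pi$ is $a^-a^+$, and summing over $v$ completes the proof. ∎

*Proof of Corollary 2.4.* If $m\le\beta\cdot\mathrm{MEC}(D)$, the empty sequence shows that $\rho_\beta(D)=0$. Otherwise, $\nu:=\min\{n,4\,\mathrm{MEC}(D)\}$ is at most $4m/\beta$. Apply Theorem 2.3 with optimal $\pi$ and $X$ and with $\lambda=\lceil4\nu/\beta\rceil$. The resulting graph has at most $(1+\beta/2)\,\mathrm{MEC}(D)\le\beta\cdot\mathrm{MEC}(D)$ edges. Hence $\rho_\beta(D)\le9\lceil4\nu/\beta\rceil$. ∎

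*Proof of Corollary 2.5.* Let $h=\mathrm{MEC}(D)$. If $h\ge m^{3/5}$, then $D$ itself is small enough, and any optimal total sequence will do. Otherwise, apply Theorem 2.3 with optimal $\pi$ and $X$ and with $\lambda=\lceil m^{2/5}\rceil$. This leaves at most $9m^{1/5}h$ edges at cost $O(m^{2/5})\cdot\mathrm{OPT}(D)$. Now finish in forward mode. By Lemma 1.2 and $|S|\le h$, the additional cost is at most

$$9m^{1/5}h^2\le9m^{7/5}\le18m^{2/5}\cdot\mathrm{OPT}(D).\qquad∎$$

### A.2 Deferred Proofs from Section 3.

*Proof of Claim 3.1.* The bound on in-degrees is immediate from the construction. The blocks have $2r(r+1)W$ edges, and there are $rW$ edges between blocks. There are $(r+1)W$ edges from inlets to the backbone and at most $2(r+1)W$ tree edges. The edges entering bank vertices or private sinks number

$$\sum_{i=b+1}^r\big((2b+1)2^i+R\big)\le(4b+2+r-b)R\le(4r+2)R.$$

The total lies between $2r^2W$ and $(2r^2+10r+5)W\le5r^2W$.

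The additional edges of the dense instance all leave sources. So in either graph at most $5r^2W$ edges have an internal tail, and Lemma 1.2 gives $\mathrm{OPT}\le2B\cdot5r^2W$.

Since $|T_0|=R$, we have $\mathrm{MEC}\ge R$. For the upper bound, eliminate the backbone and the tree vertices other than the outlets. An inlet in $Y_i$ can then be adjacent to an outlet in $T_j$ only if $i\le j$. The number of such pairs is at most

$$\sum_{j=0}^r2^{j+1}\cdot2^{r-j}=2(r+1)R.$$

Every other remaining edge enters a bank vertex or a private sink. Hence $\mathrm{MEC}\le(6r+4)R\le7rR$. ∎

*Proof of Lemma 3.2.* We record three properties of the sample.

1. A fixed vertex of block $i$ lies on the spine with probability $1/W$, and this event depends only on $(\xi_i,\xi_{i+1},\eta)$.
2. A fixed vertex lies on $F_i$ with probability at most $2^{-i}$, and this event depends only on $(s,\xi_i)$. This is clear for $i\le b$. For $i>b$, the vertex of $F_i$ in layer $j$ of the bank takes coordinates $j+1,\dots,b$ from $s$ and the others from $y_i$, so it is uniform in that layer.
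3. A fixed vertex can lie on $Q_i$ only if $t_i$ takes one prescribed value, because distinct outlet trees share no vertices. The latter event has probability $2^{-(r-i)}$ and depends only on $\xi_{i+1}$.

Call $(u,v,t)$ a *multiplication* if $u$ is an in-neighbor and $t$ is an out-neighbor of $v$ when $\sigma$ eliminates $v$. There are exactly $\mathrm{cost}(\sigma)$ multiplications. For $v$ in block $i$, put $i^-=\max\{i-1,0\}$ and $i^+=\min\{i+1,r\}$. Say that $(u,v,t)$ *serves* the sample if $u\in F_{i^-}$, $v$ lies on the spine, and $t\in Q_{i^+}$.

Every good sample is served by a multiplication. Indeed, let $v$ be the spine vertex that is eliminated last, and let $i$ be its block. At that moment, let $u$ be the last vertex of $F_{i^-}$ still present, and let $t$ be the first vertex of $Q_{i^+}$ still present. The former exists because the sample is good, and the latter because the drain ends in a sink. The feeder, spine and drain supply paths from $u$ to $v$ and from $v$ to $t$ whose interiors have been eliminated. By Observation 1.1, $(u,v,t)$ is a multiplication.

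Now fix a triple $(u,v,t)$ with $v$ in block $i$. If $0<i<r$, serving the sample requires three events that depend on $(s,\xi_{i-1})$, on $(\xi_i,\xi_{i+1},\eta)$ and on $\xi_{i+2}$, respectively. They are independent, so the triple serves the sample with probability at most

$$2^{-(i-1)}\cdot\frac1W\cdot2^{-(r-i-1)}=\frac4{WR}.$$

If $i=0$, we use only the second and third events. If $i=r$, we use only the first and second. In both cases the probability is at most $2/(WR)$. A union bound over all multiplications proves the lemma. ∎

*Proof of Claim 3.3.* We bound the probability of each kind of failure by $1/(BR)$ times the size of a set of edges of $D_\sigma$. The sets used for different kinds have different heads, so they are disjoint.

A feeder $F_i$ with $i\le b$ is a source and is never eliminated. For $i>b$, let $\varphi_i$ be the probability that all of $F_i$ is eliminated. The feeder is determined by $(s,y_i)$, which is uniform among $B2^i$ pairs. Whenever it is entirely eliminated, $D_\sigma$ has an edge from $s$ to each of the $2^{r-i}$ private sinks of $y_i$. So at least $\varphi_iBR$ edges enter the private sinks of $Y_i$.

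It remains to consider surviving spine vertices. In the sparse instance, each surviving backbone vertex has an in-edge in $D_\sigma$ and lies on the spine with probability $1/W=1/(BR)$. We use the edges entering backbone vertices.

In the dense instance, $W=R$. Each survivor in blocks $b,\dots,r$ has at least $B$ in-edges and lies on the spine with probability $1/R$. So the edges entering these blocks account for the event that the spine contains such a survivor.

Suppose instead that the spine has survivors only in blocks $0,\dots,b-1$. Let $v$ be the last of them, and let $t$ be the first survivor on $Q_b$. Then $(v,t)$ is an edge of $D_\sigma$. For a fixed edge of this form, the event that $v$ lies on the spine is independent of $\xi_{b+1}$. By properties 1 and 3 above, the edge arises in this way with probability at most $R^{-1}2^{-(r-b)}\le1/(BR)$, where we used $2b\le r$. These edges enter non-leaf vertices of the outlet trees, so they have not been counted before. ∎

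*Proof of Theorem 3.4.* Let $B$ be the least power of two with $B\ge14r\beta$, so that $B<28r\beta$. The hypothesis of (a) gives $b\le r$, and that of (b) gives $2b\le r$. We use the sparse instance for (a) and the dense instance for (b). In either case, $\beta\cdot\mathrm{MEC}(D)\le7r\beta R\le BR/2$, and (3.1) gives

$$\rho_\beta(D)\ge\frac{R}{80r^2B}=\Omega\Big(\frac{R}{\beta r^3}\Big).$$

In the sparse instance, $m=\Theta(r^2BR)=\Theta(\beta r^3R)$ and $\mathrm{MEC}(D)\le7rR$. This proves (a). In the dense instance, $n=\Theta(r^2R)$. At least half of the blocks are completely joined to $Y_b$, so $m=\Theta(r^2BR)$. Claim 3.1 then gives $\mathrm{OPT}(D)=O(m)$, proving (b). ∎

*Proof of Corollary 3.5.* The upper bound is Corollary 2.4 with $\beta=\max\{2,\gamma\}$. For the lower bound, take $r$ even and $B=\sqrt R$. By (3.1) and Claim 3.1, every sequence either leaves more than $\frac{\sqrt R}{14r}\mathrm{MEC}(D)$ edges or costs at least $\frac{\sqrt R}{80r^2}\mathrm{OPT}(D)$. In both instances, $m^{1/3}$ and $\mathrm{MEC}(D)^{1/2}$ lie between $\Omega(\sqrt R)$ and $O(r\sqrt R)$. In the dense instance, so does $n^{1/2}$. Thus $r=\Theta(\log\gamma)$, and the joint ratio is $\Omega(\gamma/r^3)$. ∎

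*Proof of Corollary 3.6.* For large $r$, take the sparse instance in which $B$ is the largest power of two smaller than $R/(80cr^2)$. Then $m=\Theta(R^2)$. By (3.1), no sequence of cost at most $c\cdot\mathrm{OPT}(D)$ leaves $BR/2$ or fewer edges. This applies to every prefix of a total sequence of that cost. Finally,

$$\frac{BR}{2}\ge\frac{B}{14r}\,\mathrm{MEC}(D)=\Omega\Big(\frac{R}{r^3}\Big)\,\mathrm{MEC}(D).\qquad∎$$

### A.3 Deferred Proofs from Section 4.

*Proof of Proposition 4.1.* Let $C\subseteq S\cup T$ be a set of $k$ vertices meeting every $S$–$T$ path. A vertex that is reachable from a source outside $C$ can reach only sinks in $C$.

For each $s\in C\cap S$, visit the internal vertices $v$ in topological order and front-eliminate $(s,v)$ if it is present. Only edges leaving $s$ are created, so this costs at most $m$, and afterwards $s$ has no internal out-neighbor. Once all of $C\cap S$ has been processed, every remaining internal vertex still has an in-edge, and all such edges are original. Each of these vertices is therefore reachable from a source outside $C$. Eliminating them in reverse topological order costs at most $|C\cap T|$ per in-edge. The total cost is at most $km$.

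For vertex elimination, let $L$ be the set of internal vertices that are reachable from no source outside $C$. It contains all internal predecessors of its members. Eliminating $L$ in topological order thus costs at most $km$. Each multiplication creates at most one edge, so at most $(k+1)m$ edges remain. The remaining internal vertices reach only sinks in $C$, and eliminating them in reverse topological order costs at most $k(k+1)m$. ∎

*Proof of Theorem 4.2.* Since $b=r$, there are no banks, and all inlets are sources. An inlet in $Y_i$ reaches an outlet in $T_j$ only if $i\le j$. Hence

$$Y_0\cup\dots\cup Y_{r/2}\cup T_{r/2+1}\cup\dots\cup T_r$$

meets every $S$–$T$ path, and $k<3\sqrt R$. Conversely, each of the $\sqrt R$ inlets in $Y_{r/2}$ reaches each of the $\sqrt R$ outlets in $T_{r/2}$, so $k\ge\sqrt R$.

Every feeder is a source, so every sample is good for every total sequence. Lemma 3.2 and Claim 3.1 give

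$$\mathrm{OPT}(D)\ge\frac{WR}{4}\ge\frac{Rm}{20r^2}=\Omega\Big(\frac{k^2m}{\log^2k}\Big).$$

By Proposition 4.1, edge elimination costs less than $3\sqrt R\,m$. The ratio of the two optima is therefore at least $\sqrt R/(60r^2)$. For $d=r$ we have $m=\Theta(r^2R)$, and this ratio is $\Omega(\sqrt m/\log^3m)$. ∎
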